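# BEYOND BREGMAN ENVELOPES: DIMENSION-FREE RATES FOR NONCONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Envelope reformulations make bilevel optimization (BLO) with a nonconvex lower level (LL) accessible to first-order methods. The recent GaCF framework adapts the envelope to the constraint geometry through a Bregman divergence and bounds a stationarity residual by $C_\omega/K$ after $K$ iterations. Its analysis is Euclidean, deteriorates as the dual regularization $\omega$ vanishes, and covers entropy only if the iterates stay away from the boundary. We give a method based on a computable majorant of the envelope gap, which can be analyzed in arbitrary norms. It bounds the same residual by $C(K^{-1}+(\omega K)^{-2})$ with $C$ independent of $\omega$. For entropy, this bound is dimension-free and needs no interiority. We also show that every Bregman envelope on the $m$-simplex loses a factor of order $m$ when certifying LL stationarity. Norm-power envelopes avoid this loss. With them, a single loop finds an $(\epsilon,\delta)$-KKT point in $\mathcal O((\epsilon\delta)^{-2}\log m)$ gradient evaluations on the simplex, and in $\mathcal O((\epsilon\delta)^{-r})$ evaluations in $\ell_r$ for $2\le r<\infty$, without a constraint qualification. A lower bound for randomized algorithms shows that the simplex rate is optimal up to the factor $\log m$.

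## 1 INTRODUCTION

Bilevel models in data reweighting, hyperparameter selection and reinforcement learning often have variables whose natural norm is not Euclidean. We study

$$\min_{x\in\mathcal X,\,y\in\mathcal Y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{\theta\in\mathcal Y}g(x,\theta),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact and convex, and $f,g$ are smooth and possibly nonconvex. Envelope methods relax LL optimality to LL stationarity and measure its violation by

$$q(x,y):=g(x,y)-\min_{\theta\in\mathcal Y}\{g(x,\theta)+d(\theta,y)\}.\tag{2}$$

A quadratic kernel $d$ gives the Moreau envelope (Gao et al., 2023; Liu et al., 2024). GaCF (Anonymous, 2027) takes a Bregman kernel $d=D_\phi/(2\gamma)$. Its main theorem bounds a residual $\mathcal R_\omega$ of a penalized problem by $C_\omega/K$.

That theorem does not show a benefit from the geometry. It assumes that $\nabla D_\phi$ is Lipschitz, which fails for entropy on the simplex $\Delta_m$. The extension to entropy assumes that all iterates remain in a compact subset of the relative interior, and its constant $L_\phi$ is then at least $m$. In addition, the step sizes permitted by the proof, in its display (9-9), are $\mathcal O(\omega^4)$. We therefore ask *whether nonconvex BLO can be solved at a rate governed by smoothness in the natural norm, with no polynomial dependence on the dimension and no assumption on the trajectory*.

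### 1.1 MAIN CONTRIBUTIONS

- **A stronger rate under weaker assumptions.** Theorem 1 bounds the GaCF residual by $C(K^{-1}+(\omega K)^{-2})$. It covers every problem and kernel allowed by the GaCF theorem, as well as entropy on the closed simplex. Neither $C$ nor the step size depends on $\omega$.
- **KKT points in non-Euclidean geometry.** Theorem 2 gives the complexity $\mathcal O(\kappa(\epsilon\delta)^{-r})$, where $(r,\kappa)$ describes the uniform convexity of the LL norm. The upper-level norm is arbitrary. No constraint qualification, error bound or Hessian smoothness is needed.
- **Limits of envelopes and algorithms.** On the simplex, every Bregman kernel loses a factor $m$, and every kernel loses a factor $\log m$ (Proposition 1). Our kernel attains the latter. Every randomized first-order algorithm needs $\Omega((\epsilon\delta)^{-2})$ queries (Theorem 3).

### 1.2 RELATED WORK

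**Envelope and penalty methods for BLO.** Gao et al. (2023) introduced the Moreau reformulation and exploited its difference-of-weakly-convex structure. MEHA (Liu et al., 2024) and TSP (Lu, 2025) are single-loop methods for it. Alcantara et al. (2026) find $\epsilon$-KKT points of a fixed relaxation in $\widetilde{\mathcal O}(\epsilon^{-3})$ evaluations under a constraint qualification. Lu & Mei (2024) treat convex lower levels, and we adapt their KKT system and their use of a warm start. These analyses are Euclidean. Apart from GaCF, non-Euclidean steps appear in Huang et al. (2022), for strongly convex lower levels, and in the barrier-metric method of Hong & Grigas (2026).

**Non-Euclidean envelopes and inexact steps.** Envelopes with kernels $h(\theta-y)$ are known as anisotropic Moreau envelopes; Laude et al. (2019) study their local regularity. Chen et al. (2024) showed that steep Bregman kernels create spurious stationary points. Our obstruction also applies to smooth kernels and uses sign averaging in the tradition of Pisier (1975). The algorithm combines a prox-linear step (see Drusvyatskiy & Paquette, 2019) with a relative error condition in the style of Solodov & Svaiter (1999). Replacing a power by a quadratic plus a constant follows Devolder et al. (2014). Our main technical contribution is Lemma 2, which controls the inner error without Lipschitz continuity of the inner solution.

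## 2 KERNEL REFORMULATION AND OPTIMIZATION

Fix arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$. Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\|z\|^2=\|x\|^2+\|y\|^2$, and let $\|\cdot\|_*$ denote dual norms. For a closed convex set $\mathcal C$ with normal cone $\mathcal N_{\mathcal C}$, put

$$\operatorname{res}_{\mathcal C}(v,w):=\min\{\|v+v'\|_*:\ v'\in\mathcal N_{\mathcal C}(w)\}.$$

Below, $L$, $G$ and $\rho_g$ are the smoothness constant, gradient bound and weak-convexity modulus of Assumption 1.

### 2.1 ADMISSIBLE KERNELS

Let $d:\mathcal Y^2\to[0,\infty]$ satisfy $d(y,y)=0$. A *response map* assigns a pair $(\theta,p)$ to each $y\in\mathcal Y$ and each $u$ with $\|u\|_*\le G$. Here $\theta$ minimizes $\langle u,\cdot\rangle+d(\cdot,y)$ over $\mathcal Y$, and $p\in\mathbb R^m$ plays the role of $\nabla_yd(\theta,y)$.

The kernel is *admissible*, with constants $a>\rho_g$ and $b,\eta\ge0$, if it has a response map such that, for all $\theta',y'\in\mathcal Y$,

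$$d(\theta',y')\ge d(\theta,y)-\langle u,\theta'-\theta\rangle+\langle p,y'-y\rangle+\frac a2\|\theta'-\theta\|^2-\frac b2\|y'-y\|^2-\eta.\tag{3}$$

This is only a lower bound on $d$. We set

$$\sigma:=a-\rho_g,\qquad B:=2L+2L^2/\sigma+b.$$

An admissible kernel is *regular* if $\eta=0$, each $d(\cdot,y)$ is closed and $a$-strongly convex, and, for some $L_d$, the response map is $L_d$-Lipschitz with $\|p\|_*\le L_d$. Lemma 1 shows that the GaCF kernels and the entropy kernel are regular.

Our second family need not be regular. For $r\ge2$, call the LL norm *$(r,\kappa)$-convex* if there is a norm $N\le\kappa^{1/r}\|\cdot\|$ such that $\varphi=N^r/r$ is differentiable and

$$\varphi(w')\ge\varphi(w)+\langle\nabla\varphi(w),w'-w\rangle+\tfrac1r\|w'-w\|^r\qquad\text{for all }w,w'.\tag{4}$$

Taking $w=0$ gives $N\ge\|\cdot\|$ and $\kappa\ge1$. For a scale $\xi>0$, define the *power kernel*

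$$d(\theta,y)=A\varphi(\theta-y),\qquad p=-A\nabla\varphi(\theta-y),\qquad A:=14L\xi^{2-r}.\tag{5}$$

Table 1: Standard examples of (4).

| LL norm | $N$ | $r$ | $\kappa$ |
|---|---|---|---|
| $\ell_\alpha$, $1<\alpha\le2$ | $(\alpha-1)^{-1/2}\lVert\cdot\rVert_\alpha$ | $2$ | $1/(\alpha-1)$ |
| $\ell_1$, $m\ge3$ | $\mathrm e\sqrt{\ln m}\,\lVert\cdot\rVert_{1+1/\ln m}$ | $2$ | $\mathrm e^2\ln m$ |
| $\ell_r$, $2\le r<\infty$ | $2^{1-2/r}\lVert\cdot\rVert_r$ | $r$ | $2^{r-2}$ |
| arbitrary | Euclidean, from John's theorem | $2$ | $m$ |

The first two rows use the $(\alpha-1)$-strong convexity of $\frac12\|\cdot\|_\alpha^2$ with respect to $\|\cdot\|_\alpha$. This also holds for Schatten norms (Ball et al., 1994), so the nuclear norm has a logarithmic $\kappa$ too. The third row follows by integrating $(|s|^{r-2}s-|t|^{r-2}t)(s-t)\ge2^{2-r}|s-t|^r$.

### 2.2 MAJORANT DESCENT ALGORITHM

**Gap estimate.** Given $z$ and $u$, let $(\theta,p)$ be the response to $(u,y)$, and define

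$$\begin{aligned}
e&:=\nabla_yg(x,\theta)-u,\qquad s:=\nabla g(z)-(\nabla_xg(x,\theta),p),\\
U&:=g(z)-g(x,\theta)-d(\theta,y)+\tfrac2\sigma\|e\|_*^2.
\end{aligned}\tag{6}$$

We call $(u,\theta,p,e,s,U)$ a *state at $z$*. The pair $(U,s)$ replaces the value and gradient of $q$.

**Primal update.** Let $P:\mathbb R\to\mathbb R$ be a convex, nondecreasing $C^1$ penalty. To decrease $f+P\circ q$, take

$$z_{k+1}\in\arg\min_{z\in\mathcal Z}\Big\{\langle\nabla f(z_k),z\rangle+P\big(U_k+\langle s_k,z-z_k\rangle\big)+\frac M2\|z-z_k\|^2\Big\}.\tag{7}$$

Write $\Delta z_k=z_{k+1}-z_k$ and $l_k=U_k+\langle s_k,\Delta z_k\rangle$.

**Inner update.** Starting from $w_0=\theta_k$, perform $J$ steps

$$w_{j+1}\in\arg\min_{w\in\mathcal Y}\Big\{\langle\nabla_yg(x_{k+1},w_j),w\rangle+d(w,y_{k+1})+\frac L2\|w-w_j\|^2\Big\}.\tag{8}$$

If $\sigma\ge6L$, we take $J=0$, so the method has a single loop. Otherwise we take $J=1+\lceil9\chi\ln(288(1+\chi)^5)\rceil$ with $\chi=L/\sigma$. In both cases $J$ is independent of the accuracy.

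> **Algorithm 1: Majorant descent**
>
> **Input:** $z_0\in\mathcal Z$, kernel $d$, penalty $P$, $M>0$, threshold $\tau\in(0,\infty]$.
>
> Compute the state at $z_0$ with $u_0=\nabla_yg(z_0)$. While $U_0>\tau$, replace $y_0$ by $\theta_0$ and repeat this computation.
>
> **For** $k=0,1,\dots$:
> 1. Compute $z_{k+1}$ by (7).
> 2. Compute $w_J$ by (8).
> 3. Compute the state at $z_{k+1}$ with $u_{k+1}=\nabla_yg(x_{k+1},w_J)$.

A query returns the values and gradients of $f$ and $g$ at one point, so an iteration uses $J+3$ queries. The subproblems are convex, need no further queries, and are assumed to be solved exactly.

## 3 CONVERGENCE ANALYSIS

**Assumption 1.** *The functions $f,g$ are $C^1$ near $\mathcal Z$. On $\mathcal Z$, their gradients have dual norm at most $G$ and are $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. For some $\rho_g\in[0,L]$ and all $x\in\mathcal X$ and $\theta,\theta'\in\mathcal Y$,*

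$$g(x,\theta')\ge g(x,\theta)+\langle\nabla_yg(x,\theta),\theta'-\theta\rangle-\tfrac{\rho_g}2\|\theta'-\theta\|^2.$$

**Assumption 2.** *The kernel is admissible, and either $\sigma\ge6L$ or the kernel is regular.*

By compactness, Assumption 1 follows from the first assumption of GaCF. The choice $\rho_g=L$ is always valid. With $D=\operatorname{diam}\mathcal Z$, every state satisfies $U\le\bar U:=GD+8G^2/\sigma$.

Given $\varepsilon_{\rm rel}\ge0$ and $\rho,\omega,\Lambda>0$, define

$$\lambda_\omega(t):=\min\{\Lambda,[t-\varepsilon_{\rm rel}]_+/\omega\},\qquad P_\omega'(t):=\lambda_\omega(t)+\rho[t-\varepsilon_{\rm rel}]_+,\qquad P_\omega(0):=0.$$

The dual envelope of GaCF is $\Phi_{\rho,\omega}=f+P_\omega\circ q$. Its residual is the Euclidean case of

$$\mathcal R_\omega(z,\lambda):=\operatorname{res}_{\mathcal Z}(\nabla\Phi_{\rho,\omega}(z),z)^2+|\lambda-\lambda_\omega(q(z))|^2.$$

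**Theorem 1 (Convergence Rate and Stationarity).** *Let Assumption 1 hold, let the kernel be regular, and let $\rho\omega\le1$. Run Algorithm 1 with $P=P_\omega$, $\tau=\infty$ and $M=L+(\Lambda+\rho\bar U)B$, and put $\lambda_{k+1}=\lambda_\omega(l_k)$. Then, for all $K\ge1$,*

$$\min_{1\le k\le K}\mathcal R_\omega(z_k,\lambda_k)\le C\Big(\frac1K+\frac1{\omega^2K^2}\Big),\tag{9}$$

*where $C$ depends only on $L,G,D,\sigma,b,L_d,\rho,\Lambda$. Moreover, $\mathcal R_\omega(z_k,\lambda_k)\to0$, and all accumulation points of $(z_k)$ are stationary for $\Phi_{\rho,\omega}$ on $\mathcal Z$.*

*For entropy on $\Delta_m$ with the $\ell_1$ norm and $1/(2\gamma)>\rho_g$, this holds from every starting point, and $C$ depends only on $L,G,D,\gamma,\rho_g,\rho,\Lambda$.*

**Corollary 1 (KKT Points of a Fixed Relaxation).** *Suppose also that $\operatorname{res}_{\mathcal Z}(\nabla q(z),z)\ge c_0>0$ whenever $q(z)>\varepsilon_{\rm rel}$. Take $\Lambda>(G+1)/c_0$ and $\omega=\epsilon\le\min\{1,1/\rho\}$. Within $\mathcal O(\epsilon^{-2})$ queries, some iterate satisfies the KKT conditions of $\min_{\mathcal Z}\{f:q\le\varepsilon_{\rm rel}\}$ with stationarity, feasibility and complementarity errors $\mathcal O(\epsilon)$.*

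By compactness, this hypothesis follows from the qualification under which Alcantara et al. (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-3})$.

Both statements are expressed through $q$, and Section 4 shows that a small Bregman gap can hide a large LL residual. We therefore also use a criterion that mentions no kernel.

**Definition 1.** A point $z\in\mathcal Z$ is an *$(\epsilon,\delta)$-KKT point* if there are $\theta\in\mathcal Y$, $p\in\mathbb R^m$ and $\mu\ge0$ such that

$$\operatorname{res}_{\mathcal Z}\big(\nabla f(z)+\mu[\nabla g(z)-(\nabla_xg(x,\theta),p)],\,z\big)\le\epsilon,\tag{10a}$$

$$\mu\operatorname{res}_{\mathcal Y}(\nabla_yg(x,\theta)-p,\theta)\le\epsilon,\tag{10b}$$

$$\max\big\{\|p\|_*,\ L\|y-\theta\|,\ \operatorname{res}_{\mathcal Y}(\nabla_yg(x,\theta),\theta)\big\}\le\delta.\tag{10c}$$

Conditions (10a)–(10b) are the stationarity conditions of Lu & Mei (2024) for the tilted LL objective $g-\langle p,y\rangle$. An $\epsilon$-stationary point of the Euclidean Moreau penalty $f+\mu q$ satisfies them with $\theta$ the proximal point and $p=(y-\theta)/\gamma$. Condition (10c) makes the tilt small and places $y$ near a nearly stationary point of the original lower level.

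If $g$ is $C^2$ and the points are interior, (10a)–(10b) give $\|\nabla f(z)+\mu\bar H(y-\theta)\|_*\le2\epsilon$, where $\bar H$ averages $\nabla^2_{zy}g(x,\cdot)$ over $[\theta,y]$. This is an approximate multiplier rule for the constraint $\nabla_yg=0$.

**Theorem 2 (KKT Complexity in Uniformly Convex Geometry).** *Let Assumption 1 hold with an arbitrary upper-level norm and an $(r,\kappa)$-convex LL norm. Let $\Gamma$ bound the oscillation (maximum minus minimum) of $f$ and of $g(x_0,\cdot)$, and let $0<\epsilon,\delta\le\sqrt{L\Gamma}$. Set*

$$K=\Big\lceil\kappa\Big(\frac{1400L\Gamma}{\epsilon\delta}\Big)^r\Big\rceil,\qquad\mu=\frac{K\epsilon^2}{432L\Gamma},\qquad\tau=\frac\Gamma\mu,\qquad\xi^2=\frac\tau{14LK}.$$

*Run Algorithm 1 with kernel (5), $\sigma=6L$, $J=0$, $P(t)=\mu t$ and $M=18\mu L$. The warm start makes at most $K$ replacements. If $k\in\{1,\dots,K\}$ minimizes $M^2\|\Delta z_k\|^2+12\mu^2\|e_k\|_*^2$, then $z_{k+1}$ is an $(\epsilon,\delta)$-KKT point. The total number of queries is $\mathcal O(K)$.*

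For the $\ell_1$ norm this is $\mathcal O(L^2\Gamma^2(\epsilon\delta)^{-2}\log m)$. The proofs are in Appendices A.1–A.5.

## 4 WORST-CASE INSTANCES

This section uses $\mathcal Y=\Delta_m$ with the $\ell_1$ norm. The proofs are in Appendices A.6–A.7.

### 4.1 LIMITS OF BREGMAN ENVELOPES

A kernel that convexifies every 1-smooth LL objective must be 1-strongly convex in $\theta$. To see this, test it on $-\frac12\langle\varsigma,\theta\rangle^2$ for $\varsigma\in\{\pm1\}^m$.

**Proposition 1 (Unavoidable Loss in the Gap).** *Let $m\ge4$ and $0<\delta<1/4$, and let each $d(\cdot,y)$ be closed and 1-strongly convex. There are a linear function $g$ of $y$ and a point $\bar y\in\Delta_m$ such that*

$$\operatorname{res}_{\Delta_m}(\nabla g,\theta)\ge\delta\qquad\text{for all }\theta\in\Delta_m\text{ with }\|\theta-\bar y\|_1<1,$$

*and $q(\bar y)\le2\delta^2/\lfloor\log_2m\rfloor$.*

*If $d=D_\phi$, where $\phi$ is differentiable near $\Delta_m$ or is a multiple of negative entropy, then $g$ and $\bar y$ can be chosen with $q(\bar y)\le8\delta^2/m$.*

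In the Bregman case, take $f=\frac12\|y-\bar y\|_2^2$. Then $\bar y$ globally minimizes $\Phi_{\rho,\omega}$ whenever $\varepsilon_{\rm rel}\ge8\delta^2/m$, although no nearby point is close to LL stationary. Thus the GaCF reformulation needs a gap tolerance $\mathcal O(\delta^2/m)$ for every potential. For the power kernel, a tolerance of order $\delta^2/\log m$ suffices by Lemma 5, and the first part of the proposition shows that this order is optimal.

### 4.2 A LOWER BOUND FOR ALL ALGORITHMS

**Theorem 3 (Oracle Lower Bound).** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and $0<\epsilon,\delta\le c$, there is a compact convex set $\mathcal X$ with the Euclidean norm such that any randomized algorithm that finds an $(\epsilon,\delta)$-KKT point with probability at least $2/3$, on every instance over $\mathcal X\times\Delta_m$ with $L=\Gamma=1$, needs at least $c(\epsilon\delta)^{-2}$ queries in the worst case.*

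## 5 CONCLUSION

Majorant descent strengthens the GaCF guarantee and solves nonconvex BLO on the simplex at a rate that is optimal up to $\log m$. The results concern a new algorithm and its query complexity, and we report no experiments. We have not shown that algorithms outside the envelope framework must pay the factor $\log m$, or that the exponent $r$ is optimal when $r>2$. For an $\ell_\infty$ lower level, our bound still grows linearly with $m$.

## REFERENCES

J. H. Alcantara, M. Inoue, and A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

Anonymous. From easy to hard: Geometry-aware continuation for nonconvex bilevel optimization. Submitted to ICLR, 2027.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

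H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for mirror descent. Preprint, 2024.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.

L. Gao, J. Ye, H. Yin, S. Zeng, and J. Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.

T. Hong and P. Grigas. A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476, 2026.

F. Huang, J. Li, S. Gao, and H. Huang. Enhanced bilevel optimization via Bregman distance. *NeurIPS*, 2022.

E. Laude, T. Wu, and D. Cremers. Optimization of inf-convolution regularized nonconvex composite problems. arXiv:1903.11690, 2019.

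R. Liu, Z. Liu, W. Yao, S. Zeng, and J. Zhang. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. *ICML*, 2024.

S. Lu. TSP: A two-sided smoothed primal-dual method for nonconvex bilevel optimization. *ICML*, 2025.

Z. Lu and S. Mei. First-order penalty methods for bilevel optimization. *SIAM Journal on Optimization*, 2024.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

M. Solodov and B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.

## A TECHNICAL APPENDICES

Throughout, $\Delta\theta=\theta'-\theta$, and similarly for $x,y,z$. We write

$$Q(z,\theta):=g(z)-g(x,\theta)-d(\theta,y),$$

so that $q(z)=\max_\theta Q(z,\theta)\ge0$.

### A.1 VERIFICATION OF THE KERNELS

**Lemma 1 (Three Admissible Families).**

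1. *Use Euclidean norms. Let $\phi$ be $\mu_\phi$-strongly convex, with $\nabla D_\phi$ Lipschitz on $\mathcal Y^2$. If $a_0:=\mu_\phi/(2\gamma)>\rho_g$, then $D_\phi/(2\gamma)$ is regular.*
2. *On $\Delta_m$ with the $\ell_1$ norm, $a_0\mathrm{KL}(\theta\|y)$ is regular for $a_0>\rho_g$, with constants depending only on $a_0,\rho_g,G$.*
3. *The power kernel is admissible with $a=7L$, $b=14L$ and $\eta=7L\xi^2$. For $r=2$, one may take $\eta=0$. In either case,*

$$7L\|\theta-y\|^2\le d(\theta,y)+\eta.\tag{1-1}$$

*Proof.* In the first two parts, take $a=(a_0+\rho_g)/2$.

**Smooth Bregman kernels.** Let $p=\nabla_yd(\theta,y)$, and let $L'$ be a Lipschitz constant of $\nabla d$. Smoothness and strong convexity give

$$d(\theta',y')\ge d(\theta',y)+\langle p,\Delta y\rangle-L'\|\Delta\theta\|\|\Delta y\|-\tfrac{L'}2\|\Delta y\|^2,$$

$$d(\theta',y)\ge d(\theta,y)-\langle u,\Delta\theta\rangle+\tfrac{a_0}2\|\Delta\theta\|^2.$$

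Young's inequality yields (3) with $b=L'+L'^2/(a_0-a)$. Adding the optimality conditions of two responses gives $a_0\|\Delta\theta\|\le\|\Delta u\|+L'\|\Delta y\|$. Hence $\theta$ and $p$ are Lipschitz, and $p$ is bounded by compactness.

**Entropy.** Put

$$Z(u,y)=\sum_jy_j\exp(-u_j/a_0),\qquad\pi_i=\frac{\exp(-u_i/a_0)}{Z(u,y)}\le R:=\exp(2G/a_0).$$

The response is $\theta_i(u,y)=\pi_iy_i$ and $p_i=a_0(1-\pi_i)$. It is defined on the whole simplex. The Gibbs identity reads

$$\langle u,\theta'\rangle+a_0\mathrm{KL}(\theta'\|y')=-a_0\ln Z(u,y')+a_0\mathrm{KL}(\theta'\|\theta(u,y')).$$

By convexity, the first term on the right is at least

$$-a_0\ln Z(u,y)+\langle p,\Delta y\rangle=\langle u,\theta\rangle+d(\theta,y)+\langle p,\Delta y\rangle.$$

The vector $(\pi_iy'_i)_i$ is within $R\|\Delta y\|_1$ of $\theta$, and its normalization is $\theta(u,y')$. Thus $\|\theta(u,y')-\theta\|_1\le2R\|\Delta y\|_1$. By the Pinsker and Young inequalities, the second term is at least

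$$\frac{a_0}2\|\theta'-\theta(u,y')\|_1^2\ge\frac a2\|\Delta\theta\|_1^2-\frac{2R^2aa_0}{a_0-a}\|\Delta y\|_1^2.$$

This proves (3). Differentiating $\ln\pi_i$ gives

$$\|\Delta\pi\|_\infty\le R\big(2\|\Delta u\|_\infty/a_0+R\|\Delta y\|_1\big).$$

The response is therefore bounded and Lipschitz with constants independent of $m$. Strong convexity of $d(\cdot,y)$ follows from Pinsker's inequality.

**Power kernel.** Optimality of $\theta$ means

$$p-u\in\mathcal N_{\mathcal Y}(\theta).\tag{1-2}$$

Together with (4), this gives

$$d(\theta',y')\ge d(\theta,y)-\langle u,\Delta\theta\rangle+\langle p,\Delta y\rangle+\tfrac Ar\|\Delta\theta-\Delta y\|^r.$$

Young's inequality gives $(t/\xi)^2\le\frac2r(t/\xi)^r+1-\frac2r$, so $\frac Art^r\ge7Lt^2-\eta$ for $t\ge0$. This proves (1-1). It also proves (3), since $\|\Delta\theta-\Delta y\|^2\ge\frac12\|\Delta\theta\|^2-\|\Delta y\|^2$. ∎

### A.2 THE MAJORANT AND THE INNER ERROR

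**Lemma 2 (Computable Majorant).** *For an admissible kernel, every state at $z$ satisfies, for all $z'\in\mathcal Z$ and $\theta'\in\mathcal Y$,*

$$Q(z',\theta')\le U+\langle s,\Delta z\rangle+\frac B2\|\Delta z\|^2-\frac\sigma8\|\Delta\theta\|^2+\eta.\tag{2-1}$$

*In particular, $0\le q(z)\le U+\eta$.*

*Proof.* Weak convexity of $g(x',\cdot)$, followed by smoothness in $x$, gives

$$\begin{aligned}
g(x',\theta')\ge{}&g(x,\theta)+\langle\nabla_xg(x,\theta),\Delta x\rangle+\langle u+e,\Delta\theta\rangle\\
&-\tfrac L2\|\Delta x\|^2-L\|\Delta x\|\|\Delta\theta\|-\tfrac{\rho_g}2\|\Delta\theta\|^2.
\end{aligned}$$

Subtract this and (3) from $g(z')\le g(z)+\langle\nabla g(z),\Delta z\rangle+\frac L2\|\Delta z\|^2$. The terms in $u$ cancel, leaving

$$\begin{aligned}
Q(z',\theta')\le{}&Q(z,\theta)+\langle s,\Delta z\rangle+(L+\tfrac b2)\|\Delta z\|^2\\
&+(L\|\Delta x\|+\|e\|_*)\|\Delta\theta\|-\tfrac\sigma2\|\Delta\theta\|^2+\eta.
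\end{aligned}\tag{2-2}$$

Now use

$$L\|\Delta x\|\|\Delta\theta\|\le\tfrac{L^2}\sigma\|\Delta x\|^2+\tfrac\sigma4\|\Delta\theta\|^2,\qquad\|e\|_*\|\Delta\theta\|\le\tfrac2\sigma\|e\|_*^2+\tfrac\sigma8\|\Delta\theta\|^2.$$

The last claim follows by taking $z'=z$. ∎

By (2-1), a large move of $\theta$ produces extra descent. The next lemma shows that this descent pays for the new inner error.

**Lemma 3 (Relative Inner Error).** *Under Assumptions 1–2, $\|e_{k+1}\|_*\le\frac\sigma6\|\theta_{k+1}-\theta_k\|$.*

*Proof.* If $\sigma\ge6L$, then $J=0$ and $e_{k+1}=\nabla_yg(x_{k+1},\theta_{k+1})-\nabla_yg(x_{k+1},\theta_k)$, which gives the claim.

Otherwise the kernel is regular and $\chi>1/6$. The function $H=g(x_{k+1},\cdot)+d(\cdot,y_{k+1})$ is $\sigma$-strongly convex. Let $\theta^*$ be its minimizer, and put $R=\|\theta_k-\theta^*\|$ and $h_j=H(w_j)-H(\theta^*)$. Smoothness and (8) imply

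$$H(w_{j+1})\le\min_w\{H(w)+L\|w-w_j\|^2\}.$$

Taking $w=\theta^*$ gives $h_1\le LR^2$. For $j\ge1$, take $w=w_j+t(\theta^*-w_j)$ with $t=1/(6\chi)$. Since $\|w_j-\theta^*\|^2\le2h_j/\sigma$,

$$h_{j+1}\le(1-t+2\chi t^2)h_j=\big(1-\tfrac1{9\chi}\big)h_j.$$

The choice of $J$ now ensures $\|w_J-\theta^*\|\le R/(12\chi(1+\chi))$.

By first-order optimality, $\theta^*$ is the response to $(\nabla_yg(x_{k+1},\theta^*),y_{k+1})$. Applying (3) to this response and to $\theta_{k+1}$, and adding, gives $\|\theta_{k+1}-\theta^*\|\le(L/a)\|w_J-\theta^*\|\le\chi\|w_J-\theta^*\|$. Therefore

$$\|\theta_{k+1}-\theta_k\|\ge R/2,\qquad\|e_{k+1}\|_*\le L(1+\chi)\|w_J-\theta^*\|\le\sigma R/12.$$

These two bounds prove the claim. ∎

### A.3 LYAPUNOV DESCENT

**Proposition 2 (Descent in Arbitrary Norms).** *Let Assumptions 1–2 hold, $\bar\mu\ge P'(\bar U)$ and $M\ge L+\bar\mu B$. Put $W_k=f(z_k)+P(U_k)$ and $\nu_k=P'(l_k)$. Then*

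$$W_{k+1}\le W_k-\frac M2\|\Delta z_k\|^2-\frac2\sigma P'(U_{k+1})\|e_{k+1}\|_*^2+\bar\mu\eta,\tag{3-1}$$

$$\operatorname{res}_{\mathcal Z}(\nabla f(z_k)+\nu_ks_k,z_{k+1})\le M\|\Delta z_k\|.\tag{3-2}$$

*Proof.* Optimality in (7) provides a subgradient $v$ of $\frac M2\|\cdot\|^2$ at $\Delta z_k$ such that

$$-(\nabla f(z_k)+\nu_ks_k+v)\in\mathcal N_{\mathcal Z}(z_{k+1}).$$

Every such subgradient satisfies $\|v\|_*=M\|\Delta z_k\|$ and $\langle v,\Delta z_k\rangle=M\|\Delta z_k\|^2$. This proves (3-2). Testing the inclusion at $z_k$ gives

$$\langle\nabla f(z_k)+\nu_ks_k,\Delta z_k\rangle\le-M\|\Delta z_k\|^2.$$

Convexity gives $P(l_k)\le P(U_k)+\nu_k\langle s_k,\Delta z_k\rangle$. With smoothness of $f$, we obtain

$$f(z_{k+1})+P(l_k)\le W_k-(M-L/2)\|\Delta z_k\|^2.$$

Apply Lemma 2 at $(z',\theta')=(z_{k+1},\theta_{k+1})$. Lemma 3 gives $\frac\sigma8\|\Delta\theta\|^2\ge\frac4\sigma\|e_{k+1}\|_*^2$, so

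$$U_{k+1}-l_k\le\tfrac B2\|\Delta z_k\|^2-\tfrac2\sigma\|e_{k+1}\|_*^2+\eta.$$

Finally, $P(U_{k+1})\le P(l_k)+P'(U_{k+1})(U_{k+1}-l_k)$ and $0\le P'(U_{k+1})\le\bar\mu$. Combining these bounds proves (3-1). ∎

### A.4 CONVERGENCE RATE FOR REGULAR KERNELS

In this section, $C$ denotes constants with the dependence stated in Theorem 1. Let $\theta^*(z)$ be the inner minimizer in (2), and put $u^*(z)=\nabla_yg(x,\theta^*(z))$. The state with $u=u^*(z)$ has $\theta=\theta^*(z)$, $e=0$ and $U=q(z)$. Denote its slope by $s^*(z)$.

**Lemma 4 (Regularity of the Gap).** *For a regular kernel, $\theta^*$ and $s^*$ are $C$-Lipschitz, and*

$$|q(z')-q(z)-\langle s^*(z),\Delta z\rangle|\le C\|\Delta z\|^2.$$

*Every state at $z$ satisfies*

$$\|\theta-\theta^*(z)\|\le\tfrac2\sigma\|e\|_*,\qquad\|s-s^*(z)\|_*\le C\|e\|_*,\qquad0\le U-q(z)\le\tfrac2\sigma\|e\|_*^2.\tag{4-1}$$

*Proof.* Taking $z'=z$ and $\theta'=\theta^*(z)$ in (2-2) gives the first bound in (4-1). The second follows from $\|u-u^*(z)\|_*\le\|e\|_*+L\|\theta-\theta^*(z)\|$ and the Lipschitz response. The third follows from $Q(z,\theta)\le q(z)\le U$.

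Now consider the state at $z'$ with $u=u^*(z)$. Its point $\theta$ is within $L_d\|\Delta z\|$ of $\theta^*(z)$, so its error is at most $L(1+L_d)\|\Delta z\|$. The first bound in (4-1) shows that $\theta^*$ is Lipschitz. Hence $u^*$ and $s^*$ are Lipschitz too.

Lemma 2 gives $q(z')\le q(z)+\langle s^*(z),\Delta z\rangle+\frac B2\|\Delta z\|^2$. Exchanging $z,z'$ and using the Lipschitz bound on $s^*$ gives the other side. ∎

Thus $q$ is differentiable relative to $\mathcal Z$, and we write $\nabla q=s^*$. For smooth Bregman kernels this is the gradient used in GaCF.

*Proof of Theorem 1.* Apply Proposition 2 with $\bar\mu=\Lambda+\rho\bar U$ and $\eta=0$. Since $P_\omega\ge0$,

$$\frac M2\sum_{k\ge0}\|\Delta z_k\|^2\le GD+\bar\mu\bar U.$$

Lemmas 3–4 give

$$\|e_{k+1}\|_*\le\tfrac13\|e_{k+1}\|_*+\tfrac13\|e_k\|_*+C\|\Delta z_k\|.$$

Hence $\|e_{k+1}\|_*^2\le\frac12\|e_k\|_*^2+C\|\Delta z_k\|^2$. Since $\|e_0\|_*\le2G$, the quantities $E_k:=\|\Delta z_k\|^2+\|e_k\|_*^2$ satisfy $\sum_kE_k\le C$.

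By Lemma 4,

$$\|s_k-\nabla q(z_{k+1})\|_*\le C\sqrt{E_k},\qquad|l_k-q(z_{k+1})|\le CE_k.$$

Only the second error, which is of higher order, will be multiplied by $1/\omega$. Put $\mu^*=P_\omega'(q(z_{k+1}))\le\bar\mu$. Both $\lambda_\omega$ and $P_\omega'$ are $(2/\omega)$-Lipschitz, so

$$|\lambda_{k+1}-\lambda_\omega(q(z_{k+1}))|+|\nu_k-\mu^*|\le CE_k/\omega.$$

The difference between $\nabla\Phi_{\rho,\omega}(z_{k+1})$ and the vector in (3-2) equals

$$\nabla f(z_{k+1})-\nabla f(z_k)+\mu^*(\nabla q(z_{k+1})-s_k)+(\mu^*-\nu_k)s_k.$$

Using $\|s_k\|_*\le2G+L_d$, we conclude that

$$\mathcal R_\omega(z_{k+1},\lambda_{k+1})\le C(E_k+E_k^2/\omega^2).$$

Some $k<K$ has $E_k\le C/K$, which proves (9). Also $E_k\to0$, so the residual tends to zero. Accumulation points are stationary because $\nabla\Phi_{\rho,\omega}$ is continuous and $\mathcal N_{\mathcal Z}$ has a closed graph. The entropy statement follows from Lemma 1. ∎

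*Proof of Corollary 1.* By (9), an iterate $z$ with $\mathcal R_\omega\le\epsilon^2$ occurs within $\mathcal O(\epsilon^{-2})$ iterations. The multiplier $\mu=P_\omega'(q(z))$ gives stationarity error at most $\epsilon$.

Put $V=q(z)-\varepsilon_{\rm rel}$. If $V\le0$, then $z$ is feasible and $\mu=0$. Otherwise, $\mu c_0\le\operatorname{res}_{\mathcal Z}(\mu\nabla q(z),z)\le G+1$. Thus $\lambda_\omega(q(z))\le\mu<\Lambda$, which gives $V\le\Lambda\epsilon$ and $\mu V\le\Lambda^2\epsilon$. ∎

### A.5 KKT COMPLEXITY FOR POWER KERNELS

Here we take $\rho_g=L$, so that $\sigma=6L$ and $B\le17L$.

**Lemma 5 (Lower-Level Certificate).** *Every state of the power kernel satisfies*

$$\operatorname{res}_{\mathcal Y}(\nabla_yg(x,\theta)-p,\theta)\le\|e\|_*,$$

$$\|p\|_*^r\le\kappa A\,[3(U+\eta)]^{r-1},\qquad7L\|\theta-y\|^2\le\tfrac32(U+\eta)+\eta.$$

*Proof.* The first bound follows from (1-2). Put $w=\theta-y$ and $d=d(\theta,y)$. By (1-2) and homogeneity, $\langle u,y-\theta\rangle\ge\langle p,y-\theta\rangle=rd$. Smoothness of $g$ then gives

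$$U\ge(r-1)d-\|e\|_*\|w\|-\frac L2\|w\|^2+\frac{\|e\|_*^2}{3L}\ge(r-1)d-\frac{5L}4\|w\|^2.$$

By (1-1) and $r\ge2$, we get $U+\eta\ge(r-\frac{33}{28})d\ge rd/3$. Hence

$$AN(w)^r=rd\le3(U+\eta).$$

The second bound follows from $\|p\|_*\le A\kappa^{1/r}N(w)^{r-1}$, and the third from (1-1). ∎

For $r=2$, the exact state has $e=0$, $\eta=0$ and $U=q$. The lemma then gives $\operatorname{res}_{\mathcal Y}(\nabla_yg(x,\theta^*),\theta^*)^2\le42\kappa Lq$ and $L\|\theta^*-y\|^2\le q$, as used in Section 4.1.

*Proof of Theorem 2.* Put $X=L\Gamma/(\epsilon\delta)\ge1$. Then $K\ge1400^2X^2$ and $\mu\ge1$, so $M\ge L+\mu B$. We use $\eta=7L\xi^2=\tau/(2K)$, which satisfies $(K+2)\eta\le\tau$.

**Step 1: Warm start.** In this phase $\|e_0\|_*\le L\|\theta_0-y_0\|$. By (1-1),

$$U_0\le g(x_0,y_0)-g(x_0,\theta_0)+\eta.$$

Each replacement therefore lowers $g(x_0,\cdot)$ by at least $\tau/2$. There are at most $2\Gamma/\tau=2\mu\le K$ replacements, after which $U_0\le\tau$.

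**Step 2: The gap stays small.** Proposition 2 gives $f(z_k)+\mu U_k\le f(z_0)+\mu\tau+k\mu\eta$. Since $\Gamma=\mu\tau$, we have $U_k+\eta\le3\tau$ for all $k\le K$. Furthermore,

$$A=\frac\tau K\xi^{-r},\qquad\frac{9\tau}\xi=9\sqrt{14\cdot432}\,\frac{L\Gamma}\epsilon\le700X\delta.$$

Lemma 5 now yields, for $k\le K$,

$$\|p_k\|_*\le\Big(\frac\kappa K\Big)^{1/r}\frac{9\tau}\xi\le\frac\delta2,\qquad L^2\|\theta_k-y_k\|^2\le L\tau=\frac{432X^2\delta^2}K\le\frac{\delta^2}4.\tag{5-1}$$

**Step 3: A small step and a small error.** Sum (3-1) over $0\le k\le K$ and use $U_{K+1}\ge-\eta$:

$$\sum_{k=1}^K\Big(\frac M2\|\Delta z_k\|^2+\frac\mu{3L}\|e_k\|_*^2\Big)\le\Gamma+\mu\tau+(K+2)\mu\eta\le3\Gamma.$$

Multiplying by $2M/K$ shows that the selected index satisfies

$$M^2\|\Delta z_k\|^2+12\mu^2\|e_k\|_*^2\le108\mu L\Gamma/K=\epsilon^2/4.$$

In particular,

$$\|e_k\|_*+L\|\Delta z_k\|\le\epsilon/\mu=432X\delta/K\le\delta/2.\tag{5-2}$$

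**Step 4: The KKT conditions.** Use $(\theta_k,p_k,\mu)$ as the certificate for $z_{k+1}$. The vector in (10a) differs from $\nabla f(z_k)+\mu s_k$ by at most $(L+2\mu L)\|\Delta z_k\|\le M\|\Delta z_k\|$. By (3-2), its residual is at most $2M\|\Delta z_k\|\le\epsilon$.

Lemma 5 and smoothness give

$$\operatorname{res}_{\mathcal Y}(\nabla_yg(x_{k+1},\theta_k)-p_k,\theta_k)\le\|e_k\|_*+L\|\Delta z_k\|.$$

With (5-2), this proves (10b). Combining it with (5-1), (5-2) and the triangle inequality proves (10c). ∎

### A.6 LIMITS OF ENVELOPES ON THE SIMPLEX

A normal vector to $\Delta_m$ at $\theta$ attains its largest entry at every index in the support of $\theta$. Consequently,

$$\operatorname{res}_{\Delta_m}(V,\theta)\le\epsilon\ \text{ and }\ \theta_j>0\quad\Longrightarrow\quad V_j\le V_i+2\epsilon\ \text{ for all }i.\tag{6-1}$$

*Proof of Proposition 1.* Let $y^\circ$ be the uniform vector. In both parts we take $g=-\langle c,\cdot\rangle$ for a suitable vector $c$.

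**Arbitrary kernels.** Take $\bar y=y^\circ$. As a function of $c$, the gap is

$$\psi(c)=\max_\theta\{\langle c,\theta-y^\circ\rangle-d(\theta,y^\circ)\}.$$

By conjugate duality, $\psi$ is 1-smooth in $\ell_\infty$. Also $\psi(0)=0$.

Let $k=\lfloor\log_2m\rfloor$, and label $2^k$ coordinates by the elements of $\{\pm1\}^k$. Let $v^j\in\mathbb R^m$ record the $j$th sign of each label, with zeros on unlabeled coordinates. For independent uniform signs $\varsigma_j$, put $c=\frac{2\delta}k\sum_j\varsigma_jv^j$. Apply smoothness one summand at a time. The linear terms have mean zero, so

$$\mathbb E\psi(c)\le\tfrac k2(2\delta/k)^2=2\delta^2/k.$$

Fix signs for which $\psi(c)\le2\delta^2/k$. One entry of $c$ equals $2\delta$, and at least half of the entries are nonpositive. Any $\theta$ with $\|\theta-y^\circ\|_1<1$ has mass on a nonpositive entry. By (6-1), its residual is at least $\delta$.

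**Bregman kernels.** For $\varsigma\in\{\pm1\}^m$, put

$$u(\varsigma)=\nabla\phi(y^\circ)+\delta\varsigma,\qquad y(\varsigma)=\arg\max_{\theta\in\Delta_m}\{\langle u(\varsigma),\theta\rangle-\phi(\theta)\}.$$

Under either hypothesis, $\phi$ is differentiable at $y(\varsigma)$. Strong convexity gives $\|y(\varsigma)-y^\circ\|_1\le\delta$.

Choose $i$ uniformly, and choose $\varsigma$ uniformly subject to $\varsigma_i=-1$. Let $\varsigma^+$ be obtained by flipping this sign. Monotonicity gives $I:=y_i(\varsigma^+)-y_i(\varsigma)\ge0$. If $\tilde\varsigma$ is an unconditioned uniform sign vector, then

$$\mathbb EI=\frac2m\mathbb E\langle\tilde\varsigma,y(\tilde\varsigma)-y^\circ\rangle\le\frac{2\delta}m,\qquad\mathbb E\Big|y_i(\varsigma)-\frac1m\Big|\le\frac2m\mathbb E\|y(\tilde\varsigma)-y^\circ\|_1\le\frac{2\delta}m.$$

Fix $(i,\varsigma)$ with $I+|y_i(\varsigma)-1/m|\le4\delta/m$. Then $\bar y:=y(\varsigma)$ satisfies $0<\bar y_i<1/2$.

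Take $c=u(\varsigma^+)-\nabla\phi(\bar y)$. The maximum defining $q(\bar y)$ is attained at $y^+=y(\varsigma^+)$, and

$$q(\bar y)=2\delta I+\big[\langle u(\varsigma),y^+-\bar y\rangle-\phi(y^+)+\phi(\bar y)\big]\le2\delta I\le8\delta^2/m.$$

The bracket is nonpositive by optimality of $\bar y$. That optimality also makes $u(\varsigma)-\nabla\phi(\bar y)$ constant on the support of $\bar y$. Thus $c_i-c_j=2\delta$ for every other index $j$ in the support. These indices carry more than half of the mass of $\bar y$, so every $\theta$ with $\|\theta-\bar y\|_1<1$ has mass on one of them. Apply (6-1). ∎

### A.7 THE ORACLE LOWER BOUND

We use the following result of Carmon et al. (2020, Sections 4–5).

**Fact.** *There is an absolute constant $\ell$ such that, for every integer $T\ge1$, there is a distribution over smooth functions $\hat F(w)=\tilde F(w)+\|w\|_2^2/10$ on a Euclidean space with the following properties. Every function has $\|\nabla\tilde F\|_2\le23\sqrt T$ and an $\ell$-Lipschitz gradient $\nabla\hat F$. For any randomized algorithm, with probability at least $1/2$, its first $T$ query points all satisfy $\|\nabla\hat F\|_2>1/2$.*

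*Proof of Theorem 3.* It suffices to prove the result with $L=\Gamma=L_0$ for an absolute constant $L_0\ge3$. Dividing $f,g,p,\epsilon,\delta$ by $L_0$ then gives the stated normalization. Assume $\epsilon\le1/10$ and $\zeta:=8\delta\le1/16$.

**Step 1: A hard function on a ball.** On the ball of radius $230\sqrt T$, we have $\|\nabla\hat F\|_2\le69\sqrt T$. On its boundary, the outward derivative is at least $23\sqrt T$. Hence the conclusion of the Fact also holds for the normal-cone residual on this ball.

Let $C_1=\max\{\ell,32000\}$ and $T=\lfloor(32C_1\zeta\epsilon)^{-2}\rfloor$. On the ball $\mathcal W$ of radius $230\zeta$, define

$$F(w)=\frac12+\frac{\hat F(\sqrt Tw/\zeta)-\hat F(0)}{C_1T}.$$

Then $0\le F\le1$, $\|\nabla F\|_2\le1/\zeta$, and $\nabla F$ is $\zeta^{-2}$-Lipschitz. With probability at least $1/2$, an algorithm making at most $T-2$ queries to $F$ outputs a point with

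$$\operatorname{res}_{\mathcal W}(\nabla F(w),w)>\frac1{2C_1\sqrt T\zeta}\ge16\epsilon.\tag{7-1}$$

The two spare queries account for $\hat F(0)$ and the output.

**Step 2: The bilevel instance.** Let $x=(w,t)\in\mathcal X:=\mathcal W\times[0,\frac12]$ and $v=y_1$. Put

$$\beta(h)=\int_{-\infty}^h[1-|s|]_+\,ds,\qquad\Psi=4-8t-F(w),\qquad h=\frac{v-t}\zeta,$$

$$f=t-2v,\qquad g=\zeta v-\zeta^2\beta(h)\Psi.$$

The derivatives of $g$ are

$$g_v=\zeta(1-\beta'(h)\Psi),\qquad g_t=\zeta\beta'(h)\Psi+8\zeta^2\beta(h),\qquad\nabla_wg=\zeta^2\beta(h)\nabla F(w).$$

Both $\beta$ and $\beta'$ are 1-Lipschitz with values in $[0,1]$. Also $|\Psi|\le4$ and $\|\nabla\Psi\|_2\le8+1/\zeta$. The displayed derivatives therefore have absolute Lipschitz constants, and $f,g$ have oscillation at most 3. This fixes $L_0$. One query to $F$ answers one query to $(f,g)$.

Suppose $(z,\theta,p,\mu)$ satisfies (10). Put $\vartheta=\theta_1$ and $\bar h=(\vartheta-t)/\zeta$, so that $|h-\bar h|\le1/8$. Since $x$ is fixed from now on, we display only the LL argument of $g_t$ and $g_v$.

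**Step 3: The case $\vartheta=0$ is impossible.** In this case, (10c) and (6-1) give $g_v(0)\ge-\zeta/4$, that is, $\beta'(\bar h)\Psi\le5/4$. If $t\le\zeta/4$, then $\beta'(\bar h)\ge3/4$ and $\Psi\ge2$, a contradiction. Hence $t>\zeta/4$ and $\bar h\le h<0$.

If $t\le2\zeta$, then $\Psi\ge0$ and $\beta'(h)\ge\beta'(\bar h)$. If $t>2\zeta$, both values of $\beta'$ vanish. Since $\beta$ is nondecreasing, $g_t(v)\ge g_t(0)$ in either case. The $t$-component of the vector in (10a) is therefore at least 1. Normal vectors to $[0,\frac12]$ at $t>0$ are nonnegative, so (10a) fails.

**Step 4: The case $\vartheta>0$ solves the hard problem.** Now (10c) and (6-1) give $\beta'(\bar h)\Psi\ge3/4$. Thus $t<1/2$ and $|\bar h|<1$, and so $v<1$. Put $\bar p=p_1-\max_{j\ge2}p_j$. Conditions (10a)–(10b), together with (6-1), imply

$$\begin{aligned}
1+\mu(g_t(v)-g_t(\vartheta))&\ge-\epsilon,\\
-2+\mu(g_v(v)-\bar p)&\ge-2\epsilon,\\
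-\mu(g_v(\vartheta)-\bar p)&\ge-2\epsilon.
\end{aligned}$$

Add these inequalities and use $g_t+g_v=\zeta+8\zeta^2\beta$. We obtain

$$\alpha:=\mu\zeta^2(\beta(h)-\beta(\bar h))\ge(1-5\epsilon)/8\ge1/16.$$

The $w$-component of the vector in (10a) is $\alpha\nabla F(w)$. Hence every $(\epsilon,\delta)$-KKT point has $\operatorname{res}_{\mathcal W}(\nabla F(w),w)\le16\epsilon$.

By (7-1), an algorithm with at most $T-2$ queries succeeds with probability at most $1/2$ on the random instance, and therefore also on some fixed instance. For $\epsilon,\delta$ below a sufficiently small absolute constant $c$, we have $T-2\ge c(\epsilon\delta)^{-2}$. ∎
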